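# Maximum Likelihood for Interval Censored Data: A Rate of Convergence Uniform over Inspection Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent individuals are inspected at times that are independent of their failure times and have no finite accumulation point. With no further condition on the failure distribution or the inspections, the maximum likelihood estimator is shown to converge at rate $n^{-1/5}(\log n)^{7/5}$, with an absolute constant. The loss is the root mean square, over inspection schedules, of the largest error at an inspection time. The exponent $1/5$ cannot be improved, in the worst case, by any estimator based on the observed intervals. The bound holds in finite samples and covers approximate maximizers, so it also gives a statistical guarantee for the Kuhn-Tucker stopping rule.

*Keywords:* Convex clustering; Minimax rate; Mixed case censoring; Self-consistency algorithm.

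## 1 Introduction

A failure time is *interval censored* when only the two inspections that bracket it are recorded. The maximum likelihood estimator (MLE) for such data is due to Peto (1973) and Turnbull (1976). Gentleman and Geyer (1993, Theorem 2) proved it strongly consistent in the vague topology, after identifying distributions that the inspections cannot distinguish. Schick and Yu (2000) proved $L_1$ consistency when the number of inspections has finite mean, and van der Vaart and Wellner (2000) proved Hellinger consistency.

Rates are known for restricted inspection processes. The Hellinger rate is $n^{-1/3}$ for one inspection (van de Geer, 1993). It is $n^{-1/3}(\log n)^{1/6}$ for two inspections under conditions on the densities (Geskus and Groeneboom, 1999). Song (2004) gives rates for a random number of inspections under regularity conditions. Groeneboom (2025) describes the state of the pointwise theory.

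We return to the generality of Gentleman and Geyer and replace their limit theorem by a finite sample bound that depends on neither the failure distribution nor the inspection process (Theorem 1). In particular it does not depend on the number of inspections, which may be infinite. The bound is optimal up to logarithmic factors among estimators based on the observed intervals (Theorem 2). We know of no earlier proof that consistency is uniform over this model, at any rate. The faster rates quoted above remain better where their assumptions hold.

## 2 The Likelihood

A *schedule* is a set $T\subset(0,\infty)$ with finitely many points in each bounded interval. Its points $t_1<t_2<\cdots$ divide the time axis into *cells* $(t_{j-1},t_j]$. Here $t_0=0$, and a finite schedule has a last cell with right endpoint $\infty$.

Individual $i$ has a failure time $X_i$ with distribution function $F_0$ on $(0,\infty)$, and a random schedule $T_i$. We assume that $X_1,\dots,X_n,T_1,\dots,T_n$ are independent. The schedules may have different laws, and we write $Q$ for the average of these laws. Deterministic schedules are thus included, and atoms are allowed everywhere. We observe the cell $A_i=(L_i,R_i]$ of $T_i$ that contains $X_i$. Gentleman and Geyer use open cells, which makes no difference under their assumption that no time is inspected with positive probability.

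For a distribution function $F$ on $(0,\infty)$, write $F(A)$ for the mass of $A$. The log likelihood and its deficit per observation are

$$l(F)=\sum_{i=1}^n\log F(A_i),\qquad \gamma(F)=\frac1n\Big\{\sup_{F'}l(F')-l(F)\Big\}.$$

An MLE is any $F$ with $\gamma(F)=0$.

### 2.1 The Kuhn-Tucker Conditions

The observed endpoints cut $(0,\infty)$ into $m\le 2n+1$ elementary intervals. Let $p_j$ be the mass that $F$ gives the $j$th, and let $\alpha_{ij}$ indicate that it lies in $A_i$. Put

$$\eta_i=\sum_j\alpha_{ij}p_j,\qquad d_j=\sum_i\alpha_{ij}/\eta_i .$$

The Kuhn-Tucker conditions say that $F$ is an MLE if and only if $d_j\le n$ for all $j$, with equality when $p_j>0$ (Gentleman and Geyer, 1993, Section 2.1). Jensen's inequality gives a gradient bound of the kind used by Lindsay (1983):

$$\gamma(F)\le\sup_{F'}\log\frac1n\sum_i\frac{F'(A_i)}{\eta_i}=\log\max_j\frac{d_j}{n}. \tag{1}$$

We also need a population version of these conditions. Let $p$ be a probability distribution on the intervals of consecutive integers in $\{1,\dots,D\}$. Let $F^*$ maximize $\sum_Ap(A)\log F(A)$ over distributions on $\{1,\dots,D\}$. Set $\nu(A)=p(A)/F^*(A)$, with $0/0=0$. The conditions give $\sum_{A\ni x}\nu(A)\le1$, with equality at the atoms of $F^*$. Adding weight to singletons of $F^*$-mass zero makes equality hold for every $x$ and preserves $\nu F^*=p$.

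The weight of the intervals ending at $x<D$ then equals the weight of those starting at $x+1$. Build a partition from left to right, choosing each part with probability proportional to $\nu$ among the intervals with the required starting point. By induction, $A$ is a part with probability $\nu(A)$. We have obtained an interval version of the "CAR is everything" theorem of Gill, van der Laan and Robins (1997).

**Lemma 1** *There is a random partition of $\{1,\dots,D\}$ into intervals in which each $A$ occurs with probability at least $p(A)$, and in which the part containing an independent $X\sim F^*$ has law $p$.*

## 3 Consistency

The data identify $F_0$ only through its values at inspection times, so we measure error by

$$\Delta(F)=\Big\{\int\sup_{t\in T}|F(t)-F_0(t)|^2\,dQ(T)\Big\}^{1/2},$$

an empty supremum being zero. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. The following theorem is proved in Appendix A.

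**Theorem 1** *In the model of Section 2, let $n\ge3$ and $z\ge0$. With probability at least $1-e^{-z}$, simultaneously for all distribution functions $F$ on $(0,\infty)$,*

$$\Delta(F)\le\gamma(F)^{1/2}+r_n(z),\qquad r_n(z)=C\Big\{\frac{(\log n)^6(\log n+z)}{n}\Big\}^{1/5}.$$

Take $z=2\log n$ and apply the Borel-Cantelli lemma. Almost surely, every sequence of MLEs satisfies

$$\Delta(\hat F_n)=O\{n^{-1/5}(\log n)^{7/5}\}.$$

This contains the theorem of Gentleman and Geyer. Under their assumptions, almost every schedule avoids the jumps of a given vague limit point $F$ of $\hat F_n$. Fatou's lemma then gives $\Delta(F)=0$, so $F$ is in the equivalence class of $F_0$. It also contains the $L_1$ theorem of Schick and Yu, because for every $k$

$$\int\sum_{t\in T}|F(t)-F_0(t)|\,dQ\le k\Delta(F)+\int_{|T|>k}|T|\,dQ.$$

For the error on the whole axis, monotonicity gives

$$\sup_t|F(t)-F_0(t)|\le\Delta(F)+\int\sup_{A\text{ a cell of }T}F_0(A)\,dQ(T).$$

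Theorem 1 cannot be deduced from a Hellinger bound, because Hellinger consistency is not uniform. If all individuals share a schedule with far more than $n$ equally likely cells, the MLE is the empirical histogram, which is nearly singular to the truth. Our proof therefore does not compare the likelihood of $F$ with that of $F_0$. It builds a competitor that is piecewise proportional to a slight perturbation of $F$ where inspections are frequent, yet still gains likelihood whenever $\Delta(F)$ is large.

The exponent is sharp, as the example of Section 5 shows.

**Theorem 2** *For all sufficiently large $n$ and every estimator $\bar F$ based on $A_1,\dots,A_n$, there are an $F_0$ and a common schedule law $Q$ such that*

$$\Pr\{\Delta(\bar F)\ge c\,n^{-1/5}(\log n)^{-2}\}\ge1/3 .$$

*The schedules can be taken finite, with no time inspected with positive probability.*

Thus the minimax value of $E\Delta$ over this model is $n^{-1/5}$ up to logarithmic factors, and the MLE attains it up to such factors. We do not determine the exact power of the logarithm. The pair $(F_0,Q)$ in Theorem 2 depends on $n$, and the theorem does not cover estimators that are given the complete schedules.

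## 4 Computation

Gentleman and Geyer recommend the Kuhn-Tucker conditions as a convergence test. Theorem 1 shows how accurately they need to be met. By (1), on the event of that theorem,

$$\max_jd_j\le n(1+\epsilon)\quad\text{implies}\quad\Delta(F)\le\epsilon^{1/2}+r_n(z).$$

So the tolerance $\epsilon=n^{-2/5}$ preserves the worst case rate, whatever algorithm produced $F$.

For Turnbull's iteration $p_j^{(k+1)}=p_j^{(k)}d_j^{(k)}/n$, started at $p_j^{(0)}=1/m$, a standard argument (Csiszár and Tusnády, 1984) bounds the number of steps. Let $\hat p$ be an MLE. When $\hat p_j>0$, the numbers $\alpha_{ij}/(n\hat\eta_i)$ sum to one over $i$. Jensen's inequality therefore gives

$$\sum_j\hat p_j\log\frac{p_j^{(k+1)}}{p_j^{(k)}}\ge\sum_{i,j}\frac{\hat p_j\alpha_{ij}}{n\hat\eta_i}\log\frac{\hat\eta_i}{\eta_i^{(k)}}=\gamma(F^{(k)}).$$

The left sides telescope to at most $\log m$, and the likelihood never decreases along the iteration. Hence $\gamma(F^{(k)})\le k^{-1}\log m$, and we have the following.

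**Corollary 1** *On the event of Theorem 1, the self-consistency iterates from the uniform start satisfy $\Delta(F^{(k)})\le\{k^{-1}\log(2n+1)\}^{1/2}+r_n(z)$ for all $k\ge1$. In particular, $\lceil n^{2/5}\rceil$ steps attain the rate of Theorem 1.*

## 5 Example

This section proves Theorem 2. We use two priors with matching moments, the method of Lepski, Nemirovski and Spokoiny (1999) for nonsmooth functionals. Here the nonsmoothness comes from the nonnegativity of the masses.

Let $b$ be the least even integer with $b\ge\log n$. Let $s$ be the least multiple of $b$ with $s\ge n^{2/5}$. An integer $K\ge\sqrt s$ of order $\sqrt s$ will be fixed below. Put

$$D=4Ks+2,\qquad w=\frac1{8s},\qquad\tau=\frac1{8Ks}.$$

The set $\{1,\dots,D\}$ consists of the two end points and the *pairs* $\{2g,2g+1\}$, $1\le g\le2Ks$. Group consecutive pairs into *blocks* of $b$ pairs, and also into $2K$ *segments* of $s$ pairs. Let $x_k=2ks+1$ for $0\le k\le 2K$, so that segment $k$ is $\{x_{k-1}+1,\dots,x_k\}$.

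**The priors.** Under hypothesis $\iota\in\{0,1\}$ the blocks receive independent phases. A phase in segment $k$ is uniform on the $b$ angles $\pi(k+\iota+2r)/b$, $1\le r\le b$. Let $\omega$ be the vector of phases. If $g$ is the $r$th pair of a block with phase $y$, set $\theta_g=\frac12\sin(y+2\pi r/b)$.

Let $F^\omega$ give the points $2g$ and $2g+1$ the masses

$$\big(\tau(1+\theta_g),\,-\tau\theta_g\big)\ \text{ if }\theta_g\le0,\qquad\big(\tau(1+\theta_g/2),\,0\big)\ \text{ if }\theta_g>0 .$$

The two end points share the remaining mass equally, and each receives at least $1/3$.

Pair $g$ has mass $\tau(1+\theta_g^+/2)$. In a block, the positive parts of the sines sum to $\cot(\pi/b)$ if $k+\iota$ is even, and to $1/\sin(\pi/b)$ if it is odd. The segment masses therefore alternate between two fixed values, which differ by

$$\delta=\frac{\tan(\pi/2b)}{32Kb}\asymp n^{-1/5}(\log n)^{-2}.$$

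So the functional $\Theta(F)=\sum_{k=1}^{2K}(-1)^k\{F(x_k)-F(x_{k-1})\}$ satisfies $\Theta(F^\omega)=(2\iota-1)K\delta$.

**The observed laws.** We assign weights $\nu$ to *long* intervals as follows, adding weights when an interval recurs.

- For each residue modulo $2s$, delete the first point of every pair whose index has that residue. Give weight $w$ to each maximal interval that remains.
- Do the same, deleting both points of those pairs.
- For $0\le k\le 2K$, give weight $1/(4K+2)$ to $\{1,\dots,x_k\}$ and to its complement.

The total weight of the long intervals containing a point is $1$ at the end points, $1-2w$ at $2g$, and $1-w$ at $2g+1$.

The *short* intervals are the pairs and the singletons $\{2g\}$. Their weights depend on $\omega$ and are defined by requiring $q^\omega(A)=\nu(A)F^\omega(A)$ to satisfy

$$q^\omega(\{2g,2g+1\})=w\tau,\qquad q^\omega(\{2g\})=w\tau(1+\theta_g).$$

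If $\theta_g\le0$, both weights equal $w$. If $\theta_g>0$, they sum to $2w$ and the pair has weight between $4w/5$ and $w$. Thus $\sum_{A\ni x}\nu(A)\le1$, with equality at the atoms of $F^\omega$. Hence $q^\omega=\nu F^\omega$ is a probability distribution on the long and short intervals.

Fix one phase vector $\omega^\circ$. Let $p^\omega$ equal $q^\omega$ on short intervals and $q^{\omega^\circ}$ on long ones. This is a probability distribution because the $\theta_g$ sum to zero in each block.

Apply Lemma 1 to $p^\omega$ and take $F_0$ to be the resulting $F^*$. Inspect at $x+\xi$ for every right endpoint $x<D$ of the random partition, using one independent $\xi$, uniform on $(0,1)$, per individual. This defines $Q$. Each observation is a function of an interval with law $p^\omega$ and an independent $\xi$.

**Separation.** A long interval containing an end point has mass at least $1/3$, and this mass varies with $\omega$ by at most $C(d_0+b\tau)$, where $d_0=\delta$ is the difference between segment masses. Any other long interval differs, within two blocks only, from a union of $2s/b$ consecutive blocks. Such a union has a constant mass of at least $2s\tau$. Therefore

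$$\chi:=\Big\{\sum_A\frac{(p^\omega(A)-q^\omega(A))^2}{q^\omega(A)}\Big\}^{1/2}\le C_1(\delta+b/s),$$

where $C_1\ge1$ is absolute and does not depend on $K$. Take $K=\lceil52C_1\sqrt s\rceil$. For large $n$ we have $b/s\le\delta$, so $\chi\le2C_1\delta$.

Put $q^*=\nu F^*$, which has total mass at most one, and let $\rho^2=\sum(\sqrt{q^*}-\sqrt{q^\omega})^2$. The definition of $F^*$ and the Cauchy-Schwarz inequality give

$$0\le\sum p^\omega\log\frac{q^*}{q^\omega}\le2\sum p^\omega\Big(\sqrt{q^*/q^\omega}-1\Big)\le-\rho^2+2\chi\rho .$$

So $\rho\le2\chi$. Since each pair has weight at least $1/(10s)$,

$$|\Theta(F^*)-\Theta(F^\omega)|\le\sum_{\text{pairs }A}|F^*(A)-F^\omega(A)|\le2\sqrt{10s}\,\rho\le K\delta/2.$$

Thus $(2\iota-1)\Theta(F^*)\ge K\delta/2$ for every phase vector.

**Indistinguishability.** Fix a sequence of $n$ intervals. Its probability under $p^\omega$ is a constant times a product, over blocks, of trigonometric polynomials in the phases. The degree for a block is at most the number of singletons observed in it. A trigonometric polynomial of degree less than $b$ has the same average over any $b$ equally spaced angles. The two mixture laws therefore agree on every sample with fewer than $b$ singletons in each block.

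An observation is a singleton of a given block with probability $bw\tau$, and $nw\tau=n/(64Ks^2)\le1/64$. So the block has $b$ or more singletons with probability at most $(enw\tau)^b\le e^{-b}\le1/n$. There are $O(n^{3/5})$ blocks. Hence the total variation distance between the mixtures tends to zero.

**Conclusion.** Given $\bar F$, put $\bar F_k=\int_0^1\bar F(x_k+\xi)\,d\xi$, and let $\bar\Theta$ be $\Theta$ with $\bar F_k$ in place of $F(x_k)$. By Lemma 1, the first part of the partition is $\{1,\dots,x_k\}$ with probability at least $1/(12K+6)$. Looking only at the first inspection gives

$$\Delta(\bar F)\ge\frac{\sum_k|\bar F_k-F^*(x_k)|}{12K+6}\ge\frac{|\bar\Theta-\Theta(F^*)|}{36K}.$$

For large $n$, the test based on the sign of $\bar\Theta$ errs with probability at least $1/3$ under one of the mixtures, and hence under some $\omega$. When it errs, $\Delta(\bar F)\ge\delta/72$. This proves Theorem 2. ∎

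## A Proof of Consistency

Write $\Lambda=\log n\ge1$. A *rectangle* is a product of two intervals of any type. Let $P_n$ be the empirical law of the points $(L_i,R_i)$, and let $P=EP_n$. Then $P$ is the law of $(L,R)$ under $F_0$ and $Q$.

### A.1 Reduction to a Deterministic Statement

With probability at least $1-e^{-z}$, all rectangles $B$ satisfy

$$|P_n(B)-P(B)|\le\{\kappa P(B)\}^{1/2}+\kappa, \tag{2}$$

where $\kappa=C(\Lambda+z)/n\ge1/n$. To see this, cut each axis into $O(n)$ intervals, each either a point or of marginal mass at most $1/n$. Apply Bernstein's inequality to the $O(n^4)$ rectangles of this grid. Any other rectangle lies between two of these (the inner one possibly empty) whose $P$-masses differ by at most $4/n$.

Fix a sample satisfying (2) and the almost sure condition $F_0(A_i)>0$ for all $i$. Fix also an $F$ with $\gamma(F)<\infty$. We shall prove

$$\Delta(F)\le\gamma(F)^{1/2}+Ca,\qquad a=(\Lambda^6\kappa)^{1/5}, \tag{3}$$

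which is Theorem 1. We may assume $a\le1$.

It is enough to prove that (2) implies (3) when $Q$ is uniform on $M\ge n$ schedules, with repetitions allowed. Indeed, replace $Q$ by the empirical law of $M$ independent draws from it, and let $P^M$ be the corresponding law of $(L,R)$. As $M\to\infty$, the new value of $\Delta(F)$ converges in probability to the old. Also $P^M$ is the conditional expectation, given the draws, of the empirical law of $M$ observations from $P$. So $E\sup_B|P^M(B)-P(B)|\to0$ by the preceding argument. Once this supremum is below $\kappa$, (2) holds with $P^M$ and $3\kappa$ in place of $P$ and $\kappa$.

From now on $i=1,\dots,M$ indexes these schedules.

### A.2 A Clustering Map

For $u=(u_0,\dots,u_M)$, let $\Gamma(u)$ be the minimizer over $y\in\mathbb R^{M+1}$ of

$$\frac12\sum_i(y_i-u_i)^2+\frac aM\sum_{i<j}|y_i-y_j|.$$

This is one-dimensional convex clustering (Hocking et al., 2011; Lin et al., 2019). Property (b) below is a form of complete accretivity (Bénilan and Crandall, 1991), and fusion criteria like (d) appear in Panahi et al. (2017).

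**Lemma 2** *Let $y=\Gamma(u)$ and $\tilde y=\Gamma(\tilde u)$, and put $e=\tilde y-y$.*

*(a) $|y_i-u_i|\le a$, and $\Gamma$ fixes constant vectors.*

*(b) $\sum_i\zeta(e_i)(\tilde u_i-u_i-e_i)\ge0$ for every nondecreasing function $\zeta$.*

*(c) $\min_j(\tilde u_j-u_j)\le e_i\le\max_j(\tilde u_j-u_j)$.*

*(d) If $|u_i-u_j|\le a|V|/M$ for all $i,j$ in a set $V$, then $y$ is constant on $V$.*

*Proof.* Optimality gives $u_i-y_i=(a/M)\sum_{j\ne i}\sigma_{ij}$. Here $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$, and $\sigma_{ij}$ is the sign of $y_i-y_j$ when this is nonzero. The bound in (a) follows, and the claim about constant vectors is clear.

The sum in (b) equals

$$\frac aM\sum_{i<j}(\tilde\sigma_{ij}-\sigma_{ij})\{\zeta(e_i)-\zeta(e_j)\}.$$

Each term is nonnegative, since $e_i>e_j$ implies $\tilde\sigma_{ij}\ge\sigma_{ij}$.

For the upper bound in (c), apply (b) with $\zeta$ the indicator of $(\max_j(\tilde u_j-u_j),\infty)$. For the lower bound, interchange $u$ and $\tilde u$.

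For (d), suppose a threshold on $y$ splits all the indices into an upper set $J_+$ and a lower set $J_-$, with both $V_\pm=V\cap J_\pm$ nonempty. By antisymmetry, the average of $\sum_j\sigma_{ij}$ over $i\in V_+$ is at least $|J_-|-|J_+|+|V_+|$. Its average over $V_-$ is at most $|J_-|-|J_+|-|V_-|$. Hence the averages of $u$ over $V_+$ and $V_-$ differ by more than $a|V|/M$, a contradiction. ∎

### A.3 A Change of Time

Put $G=(1-1/n)F+F_0/n$. Then $\gamma(G)\le\gamma(F)+2/n$. As $F_0(A)\le nG(A)$ for all $A$, there is a nondecreasing $n$-Lipschitz function $S$ on $[0,1]$ with $F_0=S\circ G$, $S(0)=0$ and $S(1)=1$.

Represent a cell $(L,R]$ by $(u,v)=(G(L),G(R))$, and keep the names $P_n$ and $P$ for the image measures. They live on $\{0\le u<v\le1\}$. They still satisfy (2), because inverse images of rectangles are rectangles.

The *nodes* of schedule $i$ are $0$, $1$ and the images under $G$ of its inspection times. Let $U_i$ interpolate $S$ linearly between these nodes, and put $U_0=S$. For bounded $g$,

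$$Pg=\frac1M\sum_{i=1}^M\ \sum_{(u,v)\text{ a cell of }i}g(u,v)\int_u^vU_i'. \tag{4}$$

All the $U_i'$ are bounded almost everywhere by the maximal function

$$\mu(x)=\sup_{0\le u<x<v\le1}\frac{S(v)-S(u)}{v-u}\in[1,n].$$

By the Hardy-Littlewood inequality, the set $\{\mu>\lambda\}$ has length at most $2/\lambda$. Hence $1\le\int_0^1\mu\le3\Lambda$.

Choose $N=2^J$ with $(a\kappa)^{-1/2}\le N<2(a\kappa)^{-1/2}$. Since $\Lambda^2\kappa\le a\le1$, we have $1\le N<2n$. Partition $[0,1]$ into $N$ intervals, called *windows*, over each of which $\mu$ has the same integral $h$. Then

$$Nh\le3\Lambda,\qquad h\le3a,\qquad J+1\le C\Lambda .$$

Each window has length at least $1/(2n^2)$, and every $U_i$ increases by at most $h$ across it.

Group the windows dyadically, an interval of level $j$ being a union of $2^j$ windows. We use two kinds of rectangles, called *boxes*.

- A *near box*, of level $0$, is $W\times W'$, where $W'$ is the window $W$ or its right neighbour.
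- A *far box* of level $j$ is $I\times I'$, where $I$ and $I'$ have level $j$, $I'$ lies to the right of $I$ and is not adjacent to it, and their parents are adjacent.

Each $(u,v)$ with $u<v$ lies in exactly one box. There are at most $4N2^{-j}$ boxes of level $j$. The *span* of a box is the smallest closed interval containing both its sides. It consists of at most $4\cdot2^j$ windows.

For a box $B$ of level $j$, let $V_B$ be the set of $i\ge1$ having a node in its span. Call $B$ *crowded* if $a|V_B|/M\ge8\cdot2^jh$, and *sparse* otherwise. By (4),

$$P(B)\le4\cdot2^jh\,|V_B|/M\le32\cdot4^jh^2/a\qquad\text{if $B$ is sparse}. \tag{5}$$

### A.4 The Competitor

Call a window crowded if it lies in the span of a crowded box. Define

$$Y(x)=\Gamma\big(U_0(x),\dots,U_M(x)\big)$$

at the endpoints of all windows and throughout the windows that are not crowded. On each crowded window, define $Y$ by linear interpolation between the endpoints. Put $\Psi=Y_0$.

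By Lemma 2(a) and (c), each $Y_i$ is nondecreasing and $n$-Lipschitz, with

$$Y_i(0)=0,\qquad Y_i(1)=1,\qquad |Y_i-U_i|\le a+h. \tag{6}$$

Let $B$ be crowded, of level $j$, and let $i\in V_B$. Then $U_i$ agrees with $U_0$ somewhere in the span, so $|U_i-U_0|\le4\cdot2^jh$ throughout it. Lemma 2(d), applied to $V_B\cup\{0\}$, shows that

$$Y_i=\Psi\ \text{ on the span of }B,\qquad\text{if $B$ is crowded and } i\in V_B. \tag{7}$$

Moreover,

$$Y_i=\Psi\ \text{ at every node of schedule }i. \tag{8}$$

In a crowded window this follows from (7). Elsewhere it follows from Lemma 2(d), because $U_i=U_0$ at a node.

Let

$$\varphi(r)=\log\frac{1+r}2,\qquad\zeta(r)=\frac{r-1}{r+1}=1-e^{-\varphi(r)}.$$

Lemma 2(b) gives

$$\sum_{i=0}^M\int_0^1(U_i'-Y_i')\,\zeta(Y_i')\ge0. \tag{9}$$

On a crowded window $W$, apply the lemma to the two endpoints with the function $\zeta(\cdot/|W|)$. On the other windows, apply it to $x$ and $x+\epsilon$ with $\zeta(\cdot/\epsilon)$, divide by $\epsilon$, and let $\epsilon\downarrow0$.

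Since $\int Y_i'=1$, the Cauchy-Schwarz inequality gives

$$\int Y_i'\zeta(Y_i')=\int\frac{(Y_i'-1)^2}{2(Y_i'+1)}\ge\frac14\Big(\int|Y_i'-1|\Big)^2\ge\sup_x|Y_i(x)-x|^2. \tag{10}$$

On $[0,n]$ we have $|\varphi|\le\Lambda$. The elementary inequality $y-1+e^{-y}\ge y^2/(2+y^+)$ therefore gives

$$\varphi\ge\zeta+\varphi^2/(2+\Lambda)\quad\text{on }[0,n]. \tag{11}$$

Now put

$$f(u,v)=\varphi\Big(\frac{\Psi(v)-\Psi(u)}{v-u}\Big).$$

Let $\tilde f=f$ on sparse boxes, and let $\tilde f(u,v)=(v-u)^{-1}\int_u^v\varphi(\Psi')$ on crowded boxes. Concavity gives $\tilde f\le f$. Our competitor is the distribution function $(G+\Psi\circ G)/2$; passing to a midpoint is a standard device (see van de Geer, 1993). By the definition of $\gamma$,

$$P_n\tilde f\le P_nf=\frac1n\Big\{l\Big(\frac{G+\Psi\circ G}2\Big)-l(G)\Big\}\le\gamma(F)+\frac2n. \tag{12}$$

On a cell $(u,v)$ of schedule $i$, the slope $U_i'$ is constant, and

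$$\tilde f(u,v)\int_u^vU_i'\ge\int_u^vU_i'\varphi(Y_i').$$

In a sparse box this follows from (8) and Jensen's inequality. In a crowded box it is an equality, by (7). Define

$$\mathcal G=\frac1M\sum_{i=1}^M\sup_x|Y_i(x)-x|^2,\qquad\mathcal V=\frac1M\sum_{i=1}^M\int_0^1U_i'\varphi(Y_i')^2 .$$

Combining (4) with (9), (10) and (11), and using $\int U_0'\zeta(Y_0')\le1$, we obtain

$$P\tilde f\ge\mathcal G+\frac{\mathcal V}{2+\Lambda}-\frac1M. \tag{13}$$

### A.5 The Sampling Error

Write $\mathbb D=P_n-P$. For a window $W$, let $q_W(u,v)=|W\cap(u,v)|/(v-u)$.

**Lemma 3** *(a) For every window $W$ and rectangle $B$,*

$$|\mathbb D(q_W1_B)|\le C\{\kappa\Lambda P(q_W1_B)\}^{1/2}+C\kappa\Lambda.$$

*(b) For every far box $B$,*

$$|\mathbb D(f1_B)|\le C\Lambda\{\kappa P(B)\}^{1/2}+C\Lambda\kappa.$$

*Proof.* Call $g$ a *mixture of mass $\lambda$* if it is an integral of indicators of rectangles against a positive measure of total mass at most $\lambda$. By (2) and the Cauchy-Schwarz inequality, such a function satisfies

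$$|\mathbb Dg|\le(\kappa\lambda\,Pg)^{1/2}+\kappa\lambda. \tag{14}$$

A nonnegative monotone or unimodal function of one coordinate is a mixture whose mass is its supremum. Masses add under sums and multiply under products.

(a) Let $W$ have endpoints $x<x'$. The function $q_W$ vanishes outside four rectangles. On $\{u\ge x,\ v\le x'\}$ it equals one. On $\{u<x,\ v>x'\}$ it equals

$$\int_0^\infty|W|e^{-t|W|}e^{-t(x-u)}e^{-t(v-x')}\,dt,$$

a mixture of mass one.

On $\{u<x<v\le x'\}$, put $\alpha=x-u$, $\beta=v-x$ and $\epsilon=n^{-2}$. Then

$$q_W=\int_0^\infty\beta e^{-t\beta}e^{-t\alpha}\,dt.$$

On each of the subrectangles $\{\beta\ge\epsilon\}$ and $\{\beta<\epsilon\le\alpha\}$, the integrand is a mixture of mass $\min(1,1/t)e^{-t\epsilon/2}$. So $q_W$ is a mixture of mass $C\Lambda$ there. The remaining subrectangle $\{\alpha,\beta<\epsilon\}$ has $P$-mass at most $2n\epsilon\le2\kappa$ by (4). By (2), it contributes at most $C\kappa$.

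The rectangle $\{x\le u<x'<v\}$ is symmetric to this one. Multiply by $1_B$ and apply (14).

(b) We have $f=\log Z_1-\log Z_0$, where $Z_k=H_k(v)-H_k(u)$, $H_0(x)=x$ and $H_1(x)=\{x+\Psi(x)\}/2$. A window separates the sides of $B$. So on $B$, either function $Z$ is at most one and has the form $z_0+\alpha(u)+\beta(v)$, with $z_0\ge1/(4n^2)$ and $\alpha,\beta$ nonnegative and monotone.

Thus $Z$ is a mixture of mass one on $B$. Writing reciprocals as integrals of exponentials, as in (a), shows for $t\in[0,1]$ that $1/(1+tZ)$ is a mixture of mass one and $1/(Z+t)$ is a mixture of mass $1/(z_0+t)$. Hence

$$\log Z=\int_0^1\frac{Z\,dt}{1+tZ}-\int_0^1\frac{dt}{Z+t}$$

is a difference of two mixtures of mass $C\Lambda$ on $B$. Apply (14), noting that $Pg\le\lambda P(B)$ for a mixture of mass $\lambda$ supported by $B$. ∎

We now bound $\mathbb D\tilde f$ on the three kinds of boxes.

*Crowded boxes.* On a crowded box, $\tilde f=\sum_W\varphi_Wq_W$. The sum is over the windows in its span, and $\varphi_W$ is the constant value of $\varphi(\Psi')$ on $W$. There are at most $16N(J+1)\le CN\Lambda$ such pairs $(B,W)$. By (4) and (7),

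$$\sum_{B,W}\varphi_W^2P(q_W1_B)\le\mathcal V.$$

Lemma 3(a), the Cauchy-Schwarz inequality and $|\varphi_W|\le\Lambda$ bound the total contribution by

$$C(\mathcal VN\kappa\Lambda^2)^{1/2}+CN\kappa\Lambda^3\le\frac{\mathcal V}{2+\Lambda}+CN\kappa\Lambda^3 .$$

*Sparse far boxes.* By (5) and Lemma 3(b), these contribute at most

$$C\Lambda\sum_{j=0}^JN2^{-j}\big\{2^jh(\kappa/a)^{1/2}+\kappa\big\}\le C\Lambda^3(\kappa/a)^{1/2}+C\Lambda N\kappa .$$

*Sparse near boxes.* Here we use $|\mathbb D(f1_B)|\le\Lambda\{P_n(B)+P(B)\}$. By (2) and (5), these contribute at most

$$C\Lambda N(h^2/a+\kappa)\le C\Lambda^3/(Na)+C\Lambda N\kappa .$$

By the choice of $N$, both $N\kappa$ and $1/(Na)$ are at most $2(\kappa/a)^{1/2}$. By the choice of $a$, we have $\Lambda^3(\kappa/a)^{1/2}=a^2$. Therefore

$$|\mathbb D\tilde f|\le\frac{\mathcal V}{2+\Lambda}+Ca^2. \tag{15}$$

### A.6 Completion of the Proof

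Since $1/M\le1/n\le a^2$, the inequalities (12), (13) and (15) give $\mathcal G\le\gamma(F)+Ca^2$.

Let $t$ be an inspection time of schedule $i$. Then $F_0(t)=U_i(G(t))$ and $|F(t)-G(t)|\le1/n$. By (6),

$$|F(t)-F_0(t)|\le\sup_x|Y_i(x)-x|+a+h+1/n .$$

Take the supremum over $t$ and then the root mean square over $i$. This gives

$$\Delta(F)\le\mathcal G^{1/2}+5a\le\gamma(F)^{1/2}+Ca,$$

which is (3). ∎
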